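# Polynomial Nyström Error Bounds for Federated Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated distribution learning (FedDL) fits landmarks to distributed data by minimizing the Gaussian maximum mean discrepancy (MMD), and then estimates the similarity matrix by the Nyström method. Its existing error bounds, however, exceed the trivial bound even when the MMD is zero. This work proves that an MMD of $\varepsilon$ forces the spectral error, divided by the number of data points, to be at most $2\varepsilon^{1/20}$. No assumption is made on the dimension, the bandwidth, the data or the landmarks. For data of fixed dimension, we show that the worst-case error has the exact order $\varepsilon^{1/2}\log^{-3/8}(1/\varepsilon)$. For data and landmarks in a fixed ball, we obtain $\varepsilon^{1-o(1)}$ uniformly in the dimension. We also treat the Frobenius norm, rank truncation, and Gaussian perturbation of the data or the landmarks.

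## 1 Introduction

Visualization and clustering methods often start from the pairwise similarities of a dataset. When the data are held by several clients, most of these similarities cannot be computed locally. Qiao, Ma, and Fan (2024) proposed FedDL for this situation. The clients jointly learn landmarks that are close to the data in MMD (Gretton et al. 2012), and the server fills in the similarity matrix by the Nyström method (Williams and Seeger 2001).

The procedure assumes that a small MMD makes the Nyström estimate accurate. Theorems 3 and 5 of Qiao, Ma, and Fan address this point. For $n_x$ data points, $n_y$ landmarks and no noise, their bound on the spectral error is
$$\mathrm{Cond}(\mathbf K_a)\Big(\frac{|\mathrm{MMD}(\mathbf X,\mathbf Y)|}{n_x+n_y}+1\Big)+2n_x,\tag{1}$$
where $\mathbf K_a$ is the joint kernel matrix of the data and landmarks. Their Frobenius bound also exceeds $2n_x$. The error itself is never larger than $n_x$, so these bounds leave the assumption unverified.

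The difficulty is that MMD compares the means of kernel features, whereas the Nyström error depends on their second moments. In high dimension, the means can nearly agree while the second moments differ. Our main idea is to reweight the second moments before comparing them. Reverse hypercontractivity gives a positive weight that makes the relevant test function bounded, and analytic continuation then relates its integral to the MMD. Our contributions are the following.

- We bound the Nyström error by a power of the MMD, with absolute constants.
- We determine the worst-case spectral error in every fixed dimension, including its logarithmic factor.
- We give an almost linear, dimension-free bound for bounded data and landmarks.
- We extend these bounds to both noise models of FedDL.

## 2 Related work

**Nyström approximation.** Many guarantees concern randomly sampled landmarks (Drineas and Mahoney 2005). Hayakawa, Oberhauser, and Lyons (2023) handle other landmarks through a refined choice of subspace, and Schreiber (2026) studies their alignment with a leading eigenspace. Geometric bounds use the distances from the data to the landmarks (Zhang, Tsang, and Kwok 2008; Cai, Nagy, and Xi 2021). These distances need not be polynomially small in the MMD: in the example proving Theorem 3 they have order $\log^{-1/2}(1/\varepsilon)$.

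**Squared-kernel discrepancy.** The closest results are those of Gauthier and Suykens (2018), Hutchings and Gauthier (2022), and Gauthier (2024). This line of work bounds the Frobenius Nyström error for a kernel $\kappa$ by the discrepancy for $\kappa^2$, optionally after rescaling the landmark measure. We also use its second-moment formulation. FedDL, however, minimizes the discrepancy for $\kappa$.

**Discussion.** In fixed ambient dimension $m$, the two discrepancies can be compared by Fourier interpolation, in the manner of Dwivedi and Mackey (2022). This gives a normalized error of order $\varepsilon^{1/2}\log^{m/8}(1/\varepsilon)$, with a constant depending on $m$. Theorems 2 and 3 replace that rate by the optimal one. Proposition 1 shows that no such comparison holds uniformly in $m$, so Theorem 1 needs a different argument.

Two ingredients of that argument have precedents in population recovery. Lovett and Zhang (2015) and De, Saks, and Tang (2016) suppress distant points with a smoothed cutoff. Polyanskiy, Suresh, and Wu (2017) extrapolate by the three-lines theorem. An exponent $1-o(1)$ like that of Theorem 4 appears in the comparison of total variation and Hellinger distances for Gaussian mixtures by Jung and Gao (2026).

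## 3 Nyström Approximation with Learned Landmarks

### 3.1 Framework

Let $\mathbf X\in\mathbb R^{m\times n_x}$ be the pooled data and $\mathbf Y\in\mathbb R^{m\times n_y}$ the landmarks. Repeated columns are allowed. Denote their empirical probability measures by $\mu$ and $\nu$, and put $\tau=\mu-\nu$. For the kernel $\kappa(x,y)=\exp(-\gamma|x-y|^2)$, define
$$\varepsilon=\varepsilon(\mathbf X,\mathbf Y)=\Big(\iint\kappa\,d\tau\,d\tau\Big)^{1/2}\in[0,\sqrt2].$$

The quantity $\mathrm{MMD}(\mathbf X,\mathbf Y)$ in (1) is the version of $\varepsilon^2$ that omits diagonal terms. If $a_X,a_Y\in[0,1]$ are the average off-diagonal kernel values within $\mathbf X$ and within $\mathbf Y$, then
$$\varepsilon^2=\mathrm{MMD}(\mathbf X,\mathbf Y)+\frac{1-a_X}{n_x}+\frac{1-a_Y}{n_y}.$$
Suppose client $p\in\{1,\dots,P\}$ holds $n_p\ge2$ points $\mathbf X_p$. By convexity,
$$\varepsilon^2\le\sum_{p=1}^P\frac{n_p}{n_x}\mathrm{MMD}(\mathbf X_p,\mathbf Y)+\frac P{n_x}+\frac1{n_y}.$$
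Hence our bounds can also be expressed through the FedDL objective with weights $n_p/n_x$.

Write $\mathbf K=\mathbf K_{\mathbf X,\mathbf X}$, $\mathbf B=\mathbf K_{\mathbf X,\mathbf Y}$ and $\mathbf W=\mathbf K_{\mathbf Y,\mathbf Y}$ for the kernel matrices. Let $\mathbf K_k$ and $\mathbf W_k$ be the rank-$k$ spectral truncations. The server computes
$$\widehat{\mathbf K}=\mathbf B\mathbf W^\dagger\mathbf B^\top\qquad\text{or}\qquad\widehat{\mathbf K}_k=\mathbf B\mathbf W_k^\dagger\mathbf B^\top.$$

### 3.2 Error analysis

**Theorem 1 (Dimension-free error bound).** *Let $m,\gamma,\mathbf X,\mathbf Y$ and $k$ be arbitrary, and put $\lambda=\|\mathbf W-\mathbf W_k\|_2/n_y$. Then*
$$\|\mathbf K-\widehat{\mathbf K}_k\|_2\le n_x\big(2\varepsilon^{1/20}+\sqrt2\,\lambda^{1/4}\big),$$
$$\|\mathbf K-\widehat{\mathbf K}_k\|_F\le n_x\big(2\varepsilon^{1/20}+\sqrt2\,\lambda^{1/4}\big)^{1/2}.$$
*In particular, $\|\mathbf K-\widehat{\mathbf K}\|_2\le2n_x\varepsilon^{1/20}$.*

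Appendix B contains the proof. Compared with (1), the condition number is gone, and the term $2n_x$ is multiplied by a power of the MMD. The exponent improves when the data have low dimension. Define
$$\psi(\varepsilon)=\frac{\sqrt\varepsilon}{\log^{3/8}(2/\varepsilon)},\qquad\psi(0)=0.$$

**Theorem 2 (Error bound for low-dimensional data).** *Suppose $\mathbf X$ lies in an affine subspace $V$ of dimension $r\ge1$. For arbitrary landmarks in $\mathbb R^m$,*
$$\|\mathbf K-\widehat{\mathbf K}\|_2\le C_r\,n_x\psi(\varepsilon),\qquad\|\mathbf K-\widehat{\mathbf K}\|_F\le(5/4)^{r/16}\,n_x\sqrt{2\varepsilon},$$
*where $C_r$ depends only on $r$. If $\mathbf Y$ also lies in $V$, then for every $k$ and in either norm, $\|\mathbf K-\widehat{\mathbf K}_k\|-\|\mathbf K-\mathbf K_k\|$ is at most twice the corresponding right-hand side.*

The Frobenius constant grows slowly, since $(5/4)^{1/16}<1.015$. The spectral rate cannot be improved.

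**Theorem 3 (Matching lower bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $m$, $\gamma$ and $\varepsilon_*\in(0,\varepsilon_0]$, there are $\mathbf X,\mathbf Y$ on a line in $\mathbb R^m$ such that*
$$\varepsilon(\mathbf X,\mathbf Y)\le\varepsilon_*\qquad\text{and}\qquad\|\mathbf K-\widehat{\mathbf K}\|_2\ge c\,n_x\psi(\varepsilon_*).$$
*If $m\ge2$ and the landmarks may leave the line, all points can be taken distinct.*

The function $\psi$ is increasing. Thus, for each fixed $r$, the largest normalized spectral error compatible with $\varepsilon\le\varepsilon_*$ has order exactly $\psi(\varepsilon_*)$. The exponent $1/2$ is optimal for the Frobenius norm as well. Theorems 2 and 3 are proved in Appendices C and D.

The lower bound uses point sets of growing diameter. The next theorem, proved in Appendix E, shows that this is necessary.

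**Theorem 4 (Error bound for bounded data).** *Suppose $\mathbf X$ and $\mathbf Y$ lie in a ball of radius $R$. For all $m$, $k$ and $\eta\in(0,1)$,*
$$\frac{\|\mathbf K-\widehat{\mathbf K}_k\|_F}{n_x}\le e^{\gamma R^2}\frac{\|\mathbf W-\mathbf W_k\|_F}{n_y}+2^\eta\exp\big(\eta2^{1/\eta}\gamma R^2\big)\,\varepsilon^{1-\eta}.$$

No exponent larger than $1$ is possible here. If all landmarks and all but one of the data points equal $0$, with the remaining point fixed, then both $\varepsilon$ and the normalized error have order $1/n_x$.

Finally, the dimension-free bounds cannot be obtained by bounding the squared-kernel discrepancy of $\mu$ and $\nu$. The example is given in Appendix F.

**Proposition 1.** *For each $\gamma$ there is a sequence of pairs $\mathbf X,\mathbf Y$, of bounded radius and growing dimension, along which $\varepsilon\to0$ while*
$$\inf_{c\in\mathbb R}\iint\kappa^2\,d(\mu-c\nu)\,d(\mu-c\nu)$$
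*stays bounded away from zero.*

## 4 FedDL with Gaussian noise

Qiao, Ma, and Fan add noise to the data or the landmarks to protect privacy. We bound the resulting loss of accuracy in their two models. In both, $\mathbf E$ has independent $\mathcal N(0,\sigma^2)$ entries and $t>0$. The proofs are in Appendix G.

### 4.1 Perturbed data

**Theorem 5 (Error bound under data perturbation).** *Let $\tilde{\mathbf X}=\mathbf X+\mathbf E$ and $\widehat{\mathbf H}=\mathbf K_{\tilde{\mathbf X},\mathbf Y}\mathbf W_k^\dagger\mathbf K_{\mathbf Y,\tilde{\mathbf X}}$. With probability at least $1-e^{-t}$, for all $\mathbf Y$ and $k$ and in both norms,*
$$\|\mathbf K-\widehat{\mathbf H}\|\le\|\mathbf K_{\tilde{\mathbf X},\tilde{\mathbf X}}-\widehat{\mathbf H}\|+2n_x\sigma\sqrt{\gamma/e}\,\big(\sqrt m+\sqrt{2t/n_x}\big).$$

Section 3 applies to the first term. For example, without rank truncation its spectral norm is at most $2n_x\,\varepsilon(\tilde{\mathbf X},\mathbf Y)^{1/20}$.

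### 4.2 Perturbed landmarks

The bounds of Section 3 are deterministic, so they hold for noisy landmarks however the noise enters the training. For additive noise we can also estimate the change in MMD.

**Theorem 6 (MMD under landmark perturbation).** *Let $\tilde{\mathbf Y}=\mathbf Y+\mathbf E$, with $\mathbf E$ independent of $\mathbf Y$. With probability at least $1-e^{-t}$,*
$$\varepsilon(\mathbf X,\tilde{\mathbf Y})\le\varepsilon(\mathbf X,\mathbf Y)+\gamma\sigma^2(m+1)+\sigma\sqrt{2\gamma/n_y}\,\big(\sqrt m+\sqrt{2t}\big).$$

## 5 Conclusion

We have shown that the MMD minimized by FedDL controls the Nyström error polynomially in every dimension, and we have found the exact spectral rate in fixed dimension. Two gaps remain. The best spectral exponent that is uniform in both dimension and diameter lies between $1/20$ and $1/2$, and we have not determined it. In fixed dimension, our upper and lower Frobenius bounds differ by a factor of order $\log^{3/8}(1/\varepsilon)$. The results concern the Gaussian kernel matrix at a given MMD, and make no claim about how small an MMD the federated optimization attains.

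## A Notation for the Proofs

In Appendices B–F we rescale the points so that $\gamma=1/2$. We assume $\varepsilon>0$; otherwise $\mu=\nu$ and the upper bounds follow at once from Lemma 1.

Let $p_m$ be the standard Gaussian density on $\mathbb R^m$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with feature map $\phi(x)=\kappa(x,\cdot)$. For a finite signed measure $\pi$, put $C_\pi=\int\phi(x)\otimes\phi(x)\,d\pi(x)$. For operators, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the operator and Hilbert–Schmidt norms.

**Lemma 1.** *Let $Q_k$ be the projector onto the orthogonal complement of the leading $\min(k,\operatorname{rank}\mathbf W)$ eigenfunctions of $C_\nu$, with ties resolved as in $\mathbf W_k$. In both norms,*
$$\|\mathbf K-\widehat{\mathbf K}_k\|=n_x\|Q_kC_\mu Q_k\|,\qquad\|\mathbf W-\mathbf W_k\|=n_y\|Q_kC_\nu Q_k\|.$$
*The range of $Q=Q_{n_y}$ consists of the functions in $\mathcal H$ that vanish on $\mathbf Y$.*

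*Proof.* Let $\Phi_X$ and $\Phi_Y$ have columns $\phi(x_i)$ and $\phi(y_j)$. Then $\mathbf W=\Phi_Y^*\Phi_Y$ and $n_yC_\nu=\Phi_Y\Phi_Y^*$. The singular value decomposition of $\Phi_Y$ gives the second identity, the description of $Q$, and $\Phi_Y\mathbf W_k^\dagger\Phi_Y^*=I-Q_k$. Therefore $\mathbf K-\widehat{\mathbf K}_k=\Phi_X^*Q_k\Phi_X$. This matrix has the same nonzero eigenvalues as $Q_k\Phi_X\Phi_X^*Q_k=n_xQ_kC_\mu Q_k$. ∎

## B Proof of Theorem 1

Let $\mathcal F$ be the Fock space of entire functions $G(x)=\sum_\alpha c_\alpha x^\alpha/\sqrt{\alpha!}$ with $\|G\|^2=\sum_\alpha|c_\alpha|^2<\infty$. Its kernel on $\mathbb R^m$ is $e^{x\cdot y}$. Let $\xi\sim\mathcal N(0,I_m)$. We use four classical facts.

**(F1)** Multiplication by $e^{-|x|^2/2}$ is an isometry from $\mathcal F$ onto the complexification of $\mathcal H$. Consequently,
$$\Big|\int e^{-|x|^2/2}G(x)\,d\tau(x)\Big|\le\varepsilon\|G\|.$$

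**(F2)** For complex $|\zeta|\le1$, we have $\|G(\zeta\,\cdot)\|\le\|G\|$. For $s_j>0$ with $\sum_js_j^2=1$, we have $\|\prod_jG_j(s_j\,\cdot)\|\le\prod_j\|G_j\|$. The second statement is the product theorem of Aronszajn (1950) applied to the kernels $e^{s_j^2x\cdot y}$.

**(F3)** The map $\mathcal Ba(x)=\mathbb E\,a(x+\xi)$ is an isometry from $L^2(p_m)$ onto $\mathcal F$, since it sends Hermite polynomials to monomials (Bargmann 1961). The identity $|p_m(q-x-iy)|=e^{|y|^2/2}p_m(q-x)$ gives
$$|\mathcal Ba(x+iy)|\le e^{|y|^2/2}\,\mathcal B|a|(x),\qquad x,y\in\mathbb R^m.$$

**(F4)** Let $U_\rho h(q)=\mathbb E\,h(\rho q+\sqrt{1-\rho^2}\,\xi)$. Reverse hypercontractivity (Borell 1982) states that $\|U_\rho h\|_{L^\beta(p_m)}\ge\|h\|_{L^\alpha(p_m)}$ for measurable $h\ge0$, whenever $\beta<\alpha<1$ and $0\le\rho\le\sqrt{(1-\alpha)/(1-\beta)}$. We need the case $\alpha=\rho=1/2$ and $\beta=-1$:
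$$\Big(\mathbb E\sqrt{h(\xi)}\Big)^2\;\mathbb E\frac1{U_{1/2}h(\xi)}\le1.$$

The first lemma extends (F1) to a dilation of $G$, under a growth condition.

**Lemma 2.** *Suppose $G\in\mathcal F$, $\|G\|\le1$, and $|G(x+iy)|\le e^{|y|^2/2}$ for all $x,y\in\mathbb R^m$. Then*
$$\Big|\int e^{-|x|^2/2}G(\sqrt6\,x)\,d\tau(x)\Big|\le2\varepsilon^{1/10}.$$

*Proof.* The function $H(\zeta)=\int e^{-|x|^2/2}G(\zeta x)\,d\tau(x)$ is entire. By (F1) and (F2), $|H|\le\varepsilon$ on the closed unit disc. Since $\tau$ has total variation at most $2$, the growth condition gives $|H|\le2$ on the strip $|\operatorname{Im}\zeta|\le1$.

Write $\zeta=s+it$. On the domain $\Omega=\{s>0,\ |t|<1,\ |\zeta|>1\}$, consider the bounded harmonic function
$$v(\zeta)=e^{-\pi(s-1)/2}\cos(\pi t/2).$$
It vanishes on the two straight parts of $\partial\Omega$. On the circular part, $1-s=1-\sqrt{1-t^2}\le(t^2+t^4)/2$. Using $\log\cos y\le-y^2/2-y^4/12$, we obtain there
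$$\log v\le\Big(\frac\pi4-\frac{\pi^2}8\Big)t^2+\Big(\frac\pi4-\frac{\pi^4}{192}\Big)t^4\le-0.44t^2+0.28t^4\le0.$$

Thus the subharmonic function $\log(|H|/2)+v\log(2/\varepsilon)$ is bounded above in $\Omega$ and is nonpositive on $\partial\Omega$. By the Phragmén–Lindelöf principle, it is nonpositive in $\Omega$. Finally, $v(\sqrt6)=e^{-\pi(\sqrt6-1)/2}>1/10$, so $|H(\sqrt6)|\le2(\varepsilon/2)^{1/10}$. ∎

The second lemma constructs a weight that makes Lemma 2 applicable to a square.

**Lemma 3.** *For every $f\in\mathcal H$ with $\|f\|=1$ and every $z\in\mathbb R^m$,*
$$\int\kappa(x,z)f(x)^2\,d\mu(x)\le2\int|f|\,d\nu+4\varepsilon^{1/10}.$$

*Proof.* By translation invariance, assume $z=0$. By (F1) and (F3), we can write $f=e^{-|x|^2/2}F$ with $F=\mathcal Ba$, where $a$ is real and $\mathbb E\,a(\xi)^2=1$. Define
$$\Lambda=U_{1/2}(a^2),\qquad b=\frac1{1+\Lambda},\qquad u(x)=\mathcal Bb(2x).$$
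Then $\mathbb E\Lambda(\xi)=1$, $\|\mathcal Bb\|\le1$ and $0\le u\le1$.

For a lower bound on $u$, the Cauchy–Schwarz inequality gives
$$e^{-|x|^2}=\Big(\int\sqrt{p_m(q-2x)\,p_m(q)}\,dq\Big)^2\le u(x)\int(1+\Lambda)\,p_m\,dq=2u(x).\tag{2}$$

For an upper bound, fix $x$ and put $h(q)=a(x+q)^2$. Then
$$U_{1/2}h(q)=\mathbb E\,a\Big(x+\frac q2+\frac{\sqrt3}2\xi\Big)^2=\Lambda(2x+q).$$
Hence $u(x)\le\mathbb E[1/U_{1/2}h(\xi)]$, and (F4) yields
$$\big(\mathcal B|a|(x)\big)^2u(x)\le1.\tag{3}$$

Now set
$$G(x)=F(x/\sqrt6)^2\;\mathcal Bb(2x/\sqrt6).$$
Since $\frac16+\frac16+\frac46=1$, (F2) gives $\|G\|\le1$. Applying (F3) to each of the three factors and then using (3), we get
$$|G(x+iy)|\le e^{|y|^2/2}\big(\mathcal B|a|(x/\sqrt6)\big)^2u(x/\sqrt6)\le e^{|y|^2/2}.$$
By Lemma 2, the function $g(x)=e^{-|x|^2/2}F(x)^2u(x)$ therefore satisfies
$$\int g\,d\mu\le\int g\,d\nu+2\varepsilon^{1/10}.$$

Inequality (2) gives $g(x)\ge\frac12\kappa(x,0)f(x)^2$. Inequality (3) gives $(|F|u)^2\le u\le1$, so $g=|f|\,|F|u\le|f|$. Substituting these two estimates proves the lemma. ∎

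*Proof of Theorem 1.* Let $\delta=\|Q_kC_\mu Q_k\|_2$, and assume $\delta>0$. Take a unit leading eigenfunction $f$. It lies in the range of $Q_k$, so $\int f^2d\mu=\delta$ and, by Lemma 1, $\int f^2d\nu\le\lambda$. Since $\delta=\langle f,\int f(x)\phi(x)\,d\mu(x)\rangle$, we have
$$\begin{aligned}\delta^2&\le\iint\kappa(x,z)f(x)f(z)\,d\mu(x)\,d\mu(z)\\&\le\iint\kappa(x,z)f(x)^2\,d\mu(x)\,d\mu(z)\\&\le2\sqrt\lambda+4\varepsilon^{1/10}.\end{aligned}$$
The second step uses $\kappa\ge0$ and $2f(x)f(z)\le f(x)^2+f(z)^2$. The third uses Lemma 3. Taking square roots and applying Lemma 1 gives the spectral bound.

The operator $Q_kC_\mu Q_k$ is positive and has trace at most $1$. Its squared Hilbert–Schmidt norm is thus at most $\delta$, which gives the Frobenius bound. ∎

## C Proof of Theorem 2

*Proof.* After a rigid motion, $V=\mathbb R^r\times\{0\}$. Write $x=(x',x'')$ and $\Pi x=(x',0)$, and define an operator $D$ on $\mathcal H$ by
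$$\langle f,Dh\rangle=\int f(x)\,h(\Pi x)\,d\tau(x).$$
Functions in the range of $Q$ vanish on $\mathbf Y$, and $\Pi$ fixes $\mathbf X$. Hence $QC_\mu Q=QDQ$, and Lemma 1 gives $\|\mathbf K-\widehat{\mathbf K}\|\le n_x\|D\|$.

If $\mathbf Y$ lies in $V$, then $D=C_\mu-C_\nu$. The distance to the set of operators of rank at most $k$ is $1$-Lipschitz, so
$$\|Q_kC_\mu Q_k\|\le\frac{\|\mathbf W-\mathbf W_k\|}{n_y}+\|D\|\le\frac{\|\mathbf K-\mathbf K_k\|}{n_x}+2\|D\|.$$

It remains to bound $D$ in the two norms. Let $\hat\tau(\xi)=\int e^{i\xi\cdot x}d\tau(x)$. For $\omega\in\mathbb R^r$, put
$$S(\omega)=\Big(\int|\hat\tau(\omega,\xi'')|^2p_{m-r}(\xi'')\,d\xi''\Big)^{1/2},$$
with $S=|\hat\tau|$ when $r=m$. Then $S\le2$ and $\int S^2p_r=\varepsilon^2$.

**Spectral norm.** Every $f\in\mathcal H$ has the form $f(x)=\int b(\xi)e^{i\xi\cdot x}\sqrt{p_m(\xi)}\,d\xi$ with $\|b\|_{L^2}=\|f\|$. The restriction of $h$ to $V$ has such a representation on $\mathbb R^r$, with a coefficient $c$ satisfying $\|c\|_{L^2}\le\|h\|$. Applying Cauchy–Schwarz in $\xi''$ gives
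$$|\langle f,Dh\rangle|\le\iint\|b(\xi',\cdot)\|_{L^2}\,|c(\theta)|\,S(\xi'+\theta)\sqrt{p_r(\xi')p_r(\theta)}\,d\xi'\,d\theta.$$
The kernel in this integral is symmetric and nonnegative. The Schur test and the identity $2|\xi'|^2+2|\theta|^2=|\xi'+\theta|^2+|\xi'-\theta|^2$ yield
$$\|D\|_2\le(2\pi)^{-r/2}\sup_{v\in\mathbb R^r}\int S(\omega)\,e^{-|\omega|^2/8}\,e^{-|\omega-v|^2/8}\,d\omega.$$

Below, $\lesssim$ hides constants depending only on $r$. A sphere meets each unit cube in surface measure at most $2r$. Summing over cubes shows that the integral of $e^{-|\omega-v|^2/8}$ over any sphere is $\lesssim1$, uniformly in $v$ and the radius.

Split the integral into $T_1$ over $|\omega|\le T$ and $T_2$ over $|\omega|>T$. For $T_1$, Cauchy–Schwarz and $s^2\le sT$ give
$$\begin{aligned}T_1&\lesssim\varepsilon\Big(\int_{|\omega|\le T}e^{|\omega|^2/4}e^{-|\omega-v|^2/4}d\omega\Big)^{1/2}\\&\lesssim\varepsilon\Big(\int_0^Te^{s^2/4}ds\Big)^{1/2}\lesssim\frac{\varepsilon\,e^{T^2/8}}{\sqrt T}.\end{aligned}$$
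For $T_2$, the bound $S\le2$ gives
$$T_2\lesssim\int_T^\infty e^{-s^2/8}ds\lesssim\frac{e^{-T^2/8}}T.$$

Choose $T>0$ with $e^{-T^2/2}/T=\varepsilon^2$. Both final expressions then equal $\sqrt\varepsilon\,T^{-3/4}$. Since $\varepsilon\le\sqrt2$, we have $T>0.4$, and
$$\log(2/\varepsilon)=\log2+\tfrac14T^2+\tfrac12\log T\lesssim T^2.$$
Therefore $\|D\|_2\lesssim\psi(\varepsilon)$.

**Frobenius norm.** For $\operatorname{Re}\zeta>0$, define the analytic function
$$\begin{aligned}Z(\zeta)&=\iint\exp\Big(-\frac{|x'-y'|^2}{2\zeta}-\frac{|x''-y''|^2}2\Big)d\tau(x)\,d\tau(y)\\&=\Big(\frac\zeta{2\pi}\Big)^{r/2}\int S(\omega)^2e^{-\zeta|\omega|^2/2}\,d\omega.\end{aligned}$$
The first expression gives $Z(1/2)=\|D\|_F^2$ and $|Z|\le4$. The second gives $|Z(1+is)|\le(1+s^2)^{r/4}\varepsilon^2$.

We now use Hirschman's (1953) form of the three-lines theorem, which is the Poisson inequality for $\log|Z|$ on the strip $0<\operatorname{Re}\zeta<1$. Harmonic measure at $1/2$ has density $\frac12\operatorname{sech}(\pi s)$ on each edge. Since $Z$ is bounded,
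$$\log Z(1/2)\le\log(2\varepsilon)+\frac r8\int\log(1+s^2)\operatorname{sech}(\pi s)\,ds.$$
The probability density $\operatorname{sech}(\pi s)$ has second moment $1/4$. By Jensen's inequality, the integral is at most $\log(5/4)$. Thus $\|D\|_F^2\le2\varepsilon(5/4)^{r/8}$. ∎

## D Proof of Theorem 3

*Proof.* First let $m=1$. For small $\varepsilon_*$, choose $T\ge2$ with $12e^{-T^2/2}/T=\varepsilon_*^2$, and put $N=\lceil T^4\rceil$. For $0\le j\le N$, take $\binom Nj$ copies of the point $j\pi/T$. Assign them to $\mathbf X$ if $j$ is odd and to $\mathbf Y$ if $j$ is even. Then $n_x=n_y=2^{N-1}$ and
$$|\hat\tau(\omega)|=2\Big|\sin\frac{\pi\omega}{2T}\Big|^N.$$

For $0\le\omega\le T$, put $s=T(T-\omega)$. The inequality $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$ gives $|\hat\tau(\omega)|^2\le4e^{-s^2}$. Also, $\omega^2/2\ge T^2/2-s$. Using $|\hat\tau|\le2$ for $\omega>T$, we obtain
$$\varepsilon^2\le\frac8{\sqrt{2\pi}}\,\frac{e^{-T^2/2}}T\Big(\int_{\mathbb R}e^{s-s^2}ds+1\Big)\le\frac{11e^{-T^2/2}}T<\varepsilon_*^2.$$

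Let $x_0=N\pi/(2T)$ and $\operatorname{sinc}y=(\sin y)/y$. Consider
$$f(x)=\sin\Big(\frac{Tx}2\Big)\operatorname{sinc}\Big(\frac{x-x_0}{5T}\Big).$$
This function vanishes on $\mathbf Y$, and $\int f^2dx\le5\pi T$. Its unitary Fourier transform $\hat f$ is supported in $|\omega|\le T/2+1/(5T)$. Hence
$$\|f\|_{\mathcal H}^2=\frac1{\sqrt{2\pi}}\int|\hat f(\omega)|^2e^{\omega^2/2}d\omega\le7T\,e^{T^2/8}.$$

The binomial measure $(\mu+\nu)/2$ has mean $x_0$ and variance $N\pi^2/(4T^2)\le5T^2$. So $\int(x-x_0)^2d\mu\le10T^2$, and at least $3/5$ of the data satisfy $|x-x_0|\le5T$. At these points $f^2\ge\sin^2(1)>0.7$. By Lemma 1,
$$\frac{\|\mathbf K-\widehat{\mathbf K}\|_2}{n_x}\ge\frac{\int f^2d\mu}{\|f\|_{\mathcal H}^2}>\frac{e^{-T^2/8}}{18T}=\frac{\sqrt{\varepsilon_*}}{18\cdot12^{1/4}\,T^{3/4}}.$$
Since $T^2\le2\log(6/\varepsilon_*^2)$, the right-hand side is at least $c\,\psi(\varepsilon_*)$.

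For $m\ge2$, place the points on the first axis and use $f(x_1)\exp(-\frac12\sum_{j\ge2}x_j^2)$, which has the same norm. Copies of a landmark can be separated along the second axis without leaving the zero set of this function. Copies of a data point can be separated along the first axis. Sufficiently small displacements preserve both strict inequalities. ∎

## E Proof of Theorem 4

*Proof.* Center the ball at $0$ and let $w(x)=e^{|x|^2/2}$, so that $1\le w\le e^{R^2/2}$ on the ball. Then
$$0\preceq C_\mu\preceq C_{w\mu}\preceq e^{R^2/2}C_\nu+C_{w\tau}.$$
Compressing by $Q_k$ and using Lemma 1 gives
$$\frac{\|\mathbf K-\widehat{\mathbf K}_k\|_F}{n_x}\le e^{R^2/2}\frac{\|\mathbf W-\mathbf W_k\|_F}{n_y}+\|C_{w\tau}\|_F.$$

To bound the last term, define
$$\begin{aligned}J(s)&=\iint e^{-|x|^2/2-|y|^2/2+s\,x\cdot y}\,d\tau(x)\,d\tau(y)\\&=\sum_{j\ge0}\frac{s^j}{j!}\Big\|\int e^{-|x|^2/2}x^{\otimes j}d\tau(x)\Big\|^2.\end{aligned}$$
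We have $J(1)=\varepsilon^2$ and $J(2)=\|C_{w\tau}\|_F^2$. For $s\ge1$, the exponent equals $-|x-y|^2/2+(s-1)x\cdot y\le sR^2$, so $J(s)\le4e^{sR^2}$. The series has nonnegative coefficients, and Hölder's inequality gives
$$J(2)\le J(1)^{1-\eta}J(2^{1/\eta})^\eta\le\varepsilon^{2-2\eta}\,4^\eta\exp\big(\eta2^{1/\eta}R^2\big).$$
Take square roots and undo the rescaling, which replaces $R^2/2$ by $\gamma R^2$. ∎

## F Proof of Proposition 1

*Proof.* Let $z,e_1,\dots,e_{2N}$ be orthonormal, and choose $\rho$ with $e^{-\rho^2/2}=1/2$. Let $\mathbf X$ consist of $N$ copies of $0$ and the $2N$ points $z+\rho e_i$. Let $\mathbf Y$ consist of $N$ copies of $z$ and the $2N$ points $\rho e_i$.

Write $A_x=\phi(x)\otimes\phi(x)$. The vectors $\phi(\rho e_i)-\frac12\phi(0)$ are pairwise orthogonal and have norm at most $1$. The same holds for the operators $A_{\rho e_i}-\frac14A_0$ in the Hilbert–Schmidt inner product, and for both families translated by $z$.

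Hence both feature means equal $\frac13(\phi(0)+\phi(z))+O(N^{-1/2})$, so $\varepsilon\to0$. On the other hand,
$$C_\mu=\tfrac13A_0+\tfrac16A_z+O(N^{-1/2}),\qquad C_\nu=\tfrac16A_0+\tfrac13A_z+O(N^{-1/2}).$$
The two leading terms are linearly independent, and their Gram matrix does not depend on $N$. Thus $\inf_c\|C_\mu-cC_\nu\|_F^2$ has a positive limit. This is the quantity in the statement. ∎

## G Proofs of Theorems 5 and 6

We return to general $\gamma$ and denote the columns of $\mathbf E$ by $e_i$. We use Gaussian concentration: a function of $\mathbf E$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by more than $\sigma L\sqrt{2t}$ with probability at most $e^{-t}$.

*Proof of Theorem 5.* The function $x\mapsto e^{-\gamma|x|^2}$ is $\sqrt{2\gamma/e}$-Lipschitz. Therefore
$$\|\mathbf K_{\tilde{\mathbf X},\tilde{\mathbf X}}-\mathbf K\|_F^2\le\frac{2\gamma}e\sum_{i,j}|e_i-e_j|^2\le\frac{4\gamma n_x}e\|\mathbf E\|_F^2.$$
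With probability at least $1-e^{-t}$, we have $\|\mathbf E\|_F\le\sigma(\sqrt{mn_x}+\sqrt{2t})$. The triangle inequality completes the proof. ∎

*Proof of Theorem 6.* Condition on $\mathbf Y$, and put $d_j=\phi(y_j+e_j)-\phi(y_j)$. Then $\varepsilon(\mathbf Y,\tilde{\mathbf Y})=\|n_y^{-1}\sum_jd_j\|$.

For $\omega\sim\mathcal N(0,2\gamma I_m)$, the Fourier representation of $\kappa$ gives
$$\|\mathbb Ed_j\|^2=\mathbb E\big(1-e^{-\sigma^2|\omega|^2/2}\big)^2\le\gamma^2\sigma^4m(m+2).$$
The map $\phi$ is $\sqrt{2\gamma}$-Lipschitz, so $\mathbb E\|d_j\|^2\le2\gamma\sigma^2m$. Since the $d_j$ are independent,
$$\mathbb E\,\varepsilon(\mathbf Y,\tilde{\mathbf Y})\le\gamma\sigma^2(m+1)+\sigma\sqrt{2\gamma m/n_y}.$$
Moreover, $\varepsilon(\mathbf Y,\tilde{\mathbf Y})$ is a $\sqrt{2\gamma/n_y}$-Lipschitz function of $\mathbf E$. Concentration and the triangle inequality for $\varepsilon$ give the result. ∎
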